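# A Short Proof of Identifiability for Probabilistic Workflow Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Silva, Zhang and Shanahan stated that an AND/OR workflow graph with hidden tasks is determined by an ordering oracle and an independence oracle. We give a simpler, self-contained proof. One minimal-counterexample argument recovers the ancestor order of the observable tasks. Each incomparable pair then receives a color, and the graph is rebuilt by taking connected components. The original proof relies on three drawing conventions that its printed assumptions do not fully spell out. We state them, show by small examples that the theorem is false without them, and prove the theorem for all graphs that follow them. The order and the colors are recovered even without the conventions.

**Keywords:** workflow mining, identifiability, hidden variables, series-parallel graphs

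## 1. MOTIVATION

Suppose a shop always sends the invoice before it ships the parcel. Shipping may be waiting for the invoice, or the two jobs may run in parallel with one of them being slower. Time stamps cannot tell these explanations apart. The difficulty grows when the points at which work branches and merges are missing from the log.

Silva, Zhang and Shanahan [5] proposed to resolve such questions by adding conditional independence to temporal information. Their main theorem says that the two together determine the workflow graph, including its hidden tasks. Their proof compares two graphs through five lemmas and a three-case induction. It returns to the oracles in every lemma, distinguishing hidden from observable nodes and AND-splits from OR-splits.

We use the oracles in a single step, to obtain a partial order whose incomparable pairs are colored. What remains is a combinatorial recursion that finds the threads of every kind of split by the same rule.

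Section 2 recalls the model. Section 3 states the theorem and outlines the proof, which is given in Appendix A. Section 4 shows why the conventions are needed, and Section 5 discusses related work.

## 2. APPROACH

We first recall the graphs, distributions and assumptions of [5]. We then state the conventions on which its proof relies.

### 2.1 WORKFLOW GRAPHS

Let $G$ be a finite directed acyclic graph, whose nodes are called *tasks*. Write $x\le y$ if $x$ is an ancestor of $y$, allowing $x=y$. Write $x\parallel y$ if $x$ and $y$ are incomparable, and put $(s,a]=\{x: s<x\le a\}$.

A node is a *split* if it has several children, a *join* if it has several parents, and *simple* if it is neither. Each split has type AND or OR. A *partial join* for a split is a join that descends from at least two of its children, but not from all.

An *AO graph* has one parentless node, the *start*, and one childless node, the *end*. The children of each split have a unique minimal common descendant. The graph is also *nested*:

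- **(N)** If two distinct directed chains from $q$ to $v$ meet only at their ends, and $x\ne q$ lies on one of them, then every descendant of $x$ is comparable with $v$.

### 2.2 THE PROBABILITY MODEL

Each task is a binary variable, equal to 1 when the task is executed. A task other than the start can be executed only if one of its parents is. At most one child of an OR-split is executed. The distribution is Markov with respect to the *augmented graph*, in which a node $Choice(s)$ is placed between each OR-split $s$ and its children. Thus d-separation in that graph implies conditional independence [6].

Every task is executed with positive probability, as the faithfulness assumption of [5] requires. Two tasks are *mutually exclusive* if the probability that both are executed is zero.

### 2.3 HIDDEN VARIABLES

The set of observable tasks is $\mathbf T$, and it includes all simple tasks. The other tasks are *hidden*, subject to these assumptions:

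- **(A1)** A hidden split has no child that is a hidden split of the same type.
- **(A2)** A hidden split is never a join.
- **(A3)** A hidden join has no simple child, a hidden OR-split has no simple parent, and partial joins are observable.

### 2.4 STRUCTURAL INDEPENDENCE

In the augmented graph, an ancestor $s$ of $c$ is a *sure-ancestor* of $c$ if each ancestor of $c$ is either a descendant of $s$, or a proper ancestor of $s$ that $s$ d-separates from $c$.

For distinct tasks $a,b,c$, the faithfulness assumption of [5] says that $a$ and $b$ are independent given $c=1$ exactly when one of the following holds:

- $c$, or a sure-ancestor of $c$, d-separates $a$ and $b$ in the augmented graph;
- $a$ or $b$ is a sure-ancestor of $c$.

### 2.5 DRAWING CONVENTIONS

One process can often be drawn in several ways. The proof in [5, Appendix A] removes this freedom as follows.

- **(C1)** *A join closes one split.* For each join $v$ there is a split $r$ such that the sets $(r,p]$, with $p$ ranging over the parents of $v$, are nonempty and pairwise disjoint.
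- **(C2)** An observable parent of a hidden OR-split is an AND-split.
- **(C3)** Either no observable split is a join, or no observable split has a hidden join as its only parent. Graphs being compared use the same alternative.

Convention (C1) is the description of threads given before Lemma 3 of [5], which the induction there applies to each join in turn. Beyond (A3), convention (C2) forbids a hidden OR-split directly after an observable OR-split, or after an observable join with one child. These exclusions are invoked in Case 2 of Lemma 4 and Case 2 of Lemma 5 of [5], respectively. The latter case also takes an observable join not to be a split, which is the first alternative of (C3). We allow the second alternative too, so that tasks which both join and split are covered.

## 3. IDENTIFYING AO GRAPHS

An *immediate observable descendant* of $s$ is an observable task $a>s$ with no observable task strictly between $s$ and $a$. An *ordering oracle* $O$ answers *true*, *false* or *exclusive* on ordered pairs of distinct observable tasks, subject to these rules:

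- **(O1)** If $a<b$, then $O(a,b)$ is true and $O(b,a)$ is not.
- **(O2)** $O(a,b)$ is *exclusive* exactly when $a$ and $b$ are mutually exclusive.
- **(O3)** If $a$ and $b$ are immediate observable descendants of an AND-split and are not mutually exclusive, then $O(a,b)$ and $O(b,a)$ are both true.

The proviso about exclusiveness in (O3), left implicit in [5], keeps that rule consistent with (O2). The *independence oracle* $I(a,b,c)$ is true exactly when $a$ and $b$ are independent given $c=1$.

**THEOREM 1** (Silva, Zhang and Shanahan). *Suppose the AO graphs $G_1$ and $G_2$ are as in Section 2 and share their observable tasks $\mathbf T$. If their ordering oracles coincide on $\mathbf T$, and so do their independence oracles, then $G_1$ and $G_2$ differ only in the names of hidden tasks.*

The proof has two parts.

The first part shows that incomparable nodes $a,b$ have a greatest common ancestor $a\wedge b$, which is a split. We give each split a *color*:

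- every OR-split has the color OR;
- every hidden AND-split has the color AND;
- an observable AND-split $t$ has a color of its own, also written $t$.

The pair $a\parallel b$ receives the color of $a\wedge b$. The oracles determine the order on $\mathbf T$ and the colors of its incomparable pairs (Lemma 3). This part needs neither (A1)–(A3) nor (C1)–(C3).

The second part rebuilds the graph from this colored order, without consulting the oracles. It rests on one consequence of (A1) and (C2):

$$\text{A hidden split never has the color of its parent.}\tag{$*$}$$

## 4. COUNTEREXAMPLES

If Section 2.5 is omitted, Theorem 1 is false. All graphs below meet the structural assumptions of Sections 2.1 and 2.3. The nodes $h,h',j,j'$ are hidden and the others are observable.

**Without (C1).** Take AND-splits $t\to\{a,u\}$ and $u\to\{b,c\}$. Finish one graph with $\{a,b,c\}\to j$. Finish another with $\{b,c\}\to j'$ and $\{a,j'\}\to j$. The graphs differ only at nodes without observable descendants, so they admit the same oracles. The first violates disjointness in (C1). Adding the edge $t\to j$ to the second gives a third graph with the same oracles, which violates (C1) through an empty branch.

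**Without (C2) or (C3).** Begin with an AND-split $h\to\{a,b\}$ and finish with $\{c,d\}\to j$. Connect these pieces in one of three ways, the parent of $c$ and $d$ being an OR-split each time:

1. $\{a,b\}\to j'\to t\to\{c,d\}$;
2. $\{a,b\}\to t\to h'\to\{c,d\}$;
3. $\{a,b\}\to t\to\{c,d\}$.

The ordering oracles coincide. By Section 2.4, in all three graphs $I(x,y,z)$ holds for distinct $x,y,z$ exactly when $z\in\{t,c,d\}$ and $\{x,y\}\ne\{c,d\}$. Only (C2) excludes the pair 1, 2, and only (C3) excludes the pair 1, 3.

The other case of (C2) has a similar explanation. A three-way choice at an observable OR-split generates the same distributions on $\mathbf T$ as two nested two-way choices whose inner split is hidden.

## 5. RELATED WORK

The model and the theorem are due to Silva, Zhang and Shanahan [5], whose proof is the only earlier one we know. Two tests used below come from their learning algorithm. Their *GetNextBlanket* conditions on an earlier task to discard an accidental precedence. Their *InsertLatents* conditions on a task to decide whether it is itself the split.

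Recovering nested structure through connected components is classical. It underlies the decomposition of cographs by Corneil, Lerchs and Stewart Burlingham [2], and is standard for the series-parallel orders studied by Valdes, Tarjan and Lawler [7]. It also appears in the *JoinStep* routine of [5]. Coloring a pair by the label of its last common ancestor is the idea behind the symbolic ultrametrics of Böcker and Dress [1].

In process modeling, Polyvyanyy, García-Bañuelos and Dumas [4] obtain structured models from the modular decomposition of ordering relations. Leemans, Fahland and van der Aalst [3] discover block-structured models by recursively partitioning the activities of a log. The second part of our proof follows this tradition, though it invokes none of these results.

Such decompositions cannot be applied to $O$ directly, because $O$ may order parallel tasks. What we add is the short argument of Lemma 3 that removes this obstacle, and a coloring that treats all splits alike. Lemmas 1, 2 and 4 establish basic properties of the model, of a kind that [5] uses without proof. The five lemmas and the induction of [5] are replaced by Lemma 3 and the three steps that end Appendix A.

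## 6. CONCLUSION

The two oracles determine a colored partial order on the observable tasks of any AO graph. Once the drawing conventions are fixed, that order determines the graph. Only the first statement involves probability, so the second can be reused with any other method of finding the order and the colors.

## APPENDIX

## A. PROOF OF THEOREM 1

The first two lemmas record what nesting and faithfulness say about a pair of tasks.

**LEMMA 1.** *Let $s$ be a maximal common ancestor of nodes $a\parallel b$. Every edge entering $(s,a]$ from outside starts at $s$. Hence $s$ is the greatest common ancestor $a\wedge b$, and it is a split.*

**Proof.** Suppose $u\to x$ enters $(s,a]$ and $u\ne s$. Then $s\not\le u$. Let $q$ be a maximal common ancestor of $u$ and $s$, so that $q<s$. Take a chain from $q$ to $u$ followed by $u\to x$, and a chain from $q$ through $s$ to $x$. By the maximality of $q$ and because $s\not\le u$, they meet only at their ends. By (N), $b$ is comparable with $x$. But $b\le x$ gives $b\le a$, while $x\le b$ contradicts the maximality of $s$.

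No common ancestor of $a$ and $b$ lies in $(s,a]$, so each reaches $a$ through $s$. Finally, chains from $s$ to $a$ and to $b$ start with different edges, again by maximality. □

**LEMMA 2.** *Let $a,b$ be distinct observable tasks. In (i) and (ii), let $c$ be a third.*

1. *(i) If a collider-free path between $a$ and $b$ contains no ancestor of $c$, then $I(a,b,c)$ is false.*
2. *(ii) If $a\parallel b$, the split $s=a\wedge b$ has type AND, and $s\le c<a$ or $s\le c<b$, then $I(a,b,c)$ is true.*
3. *(iii) If $a\parallel b$, then $a$ and $b$ are mutually exclusive exactly when $a\wedge b$ has type OR.*

**Proof.** (i) No ancestor of $c$ blocks the corresponding path in the augmented graph, and neither endpoint is an ancestor of $c$. So both conditions of Section 2.4 fail.

(ii) Work in the augmented graph, where $(s,a]$ is still entered only from $s$. Let $x\in(s,a]$, and let $w$ be $b$ or a proper ancestor of $s$. Then $w$ descends from no node of $(s,a]$.

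Suppose a path from $x$ to $w$ is open given $s$. It cannot leave a node of $(s,a]$ along an outgoing edge, since following its arrows would then lead to a collider $>s$, which blocks it. So it runs against the arrows until it reaches $s$, where it is blocked after all. Thus $s$ d-separates $x$ and $w$.

In particular, $s$ d-separates $a$ and $b$, and $s$ is a sure-ancestor of every task in $(s,a]$. The same holds for $(s,b]$, so Section 2.4 gives (ii).

(iii) An executed task is reached from the start by a chain of executed tasks. For $a$ and $b$, such chains pass through $s=a\wedge b$ and leave it by different children. If $s$ has type OR, the two tasks are therefore exclusive. If $s$ has type AND, each has positive probability given $s=1$, and they are independent given $s=1$ by the d-separation just proved. So they are not exclusive. □

The next lemma extracts everything we need from the oracles.

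**LEMMA 3.** *Two AO graphs with the same oracles induce the same order on $\mathbf T$, and the same colors on its incomparable pairs.*

**Proof.** Subscripts indicate the graph. Suppose $a<_1b$ but $a\not<_2b$, with $a,b\in\mathbf T$. For this $a$, choose such a $b$ minimal in $<_2$.

By (O1), $O(a,b)$ is true and $O(b,a)$ is not. Hence $a\parallel_2b$, and $s=a\wedge_2b$ has type AND by (O2) and Lemma 2(iii). By (O3), some observable $c$ satisfies $s<_2c<_2a$ or $s<_2c<_2b$. Lemma 2(ii) makes $I(a,b,c)$ true.

Applying Lemma 2(i) to a chain from $a$ to $b$ in $G_1$ now gives $a<_1c$. By (O1), this excludes $c<_2a$. So $c<_2b$, and therefore $a\not<_2c$. This contradicts the minimality of $b$. By symmetry, the orders agree.

Now let $a\parallel b$. Their color is OR exactly when $O(a,b)$ is *exclusive*. Otherwise, consider any observable common ancestor $t$. If $t=a\wedge b$, then $I(a,b,t)$ is true by Lemma 2(ii). If $t<a\wedge b$, it is false by Lemma 2(i), applied to the path formed by chains from $a\wedge b$ to $a$ and to $b$. So the color is $t$ if some observable common ancestor $t$ passes this test, and AND if none does. □

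We turn to the shape of the graph. For $v$ and $r$ as in (C1), call the sets $(r,p]$ *threads hanging from $r$*. Their union is a *block*, which $r$ *opens* and $v$ *closes*. The block has the color of $r$.

By disjointness, nodes $x,y$ in different threads of this block satisfy $x\parallel y$ and $x\wedge y=r$. In particular, the parents of a join are pairwise incomparable. By Lemma 1, each thread is entered only from $r$.

Add an auxiliary node $\rho$, with a new color, as parent of the start. We count $G$ itself as a thread hanging from $\rho$.

**LEMMA 4.** *Each thread $X=(r,p]$ has a* spine *$r=v_0<v_1<\dots<v_m=p$ in which, for each $i\ge1$, either $v_{i-1}$ is the only parent of $v_i$, or $v_{i-1}$ opens a block that $v_i$ closes. The thread consists of $v_1,\dots,v_m$ and these blocks. For $i\ge1$, the node $v_i$ is a split only if it opens one of these blocks. Moreover, $X$ contains an observable task.*

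**Proof.** Walk backward from $p$, stepping from a join to the opener of its block and from any other node to its parent. The parents of a node of $X$ are all $\ge r$, and hence so is their greatest common ancestor. The walk therefore arrives at $r$. Since a block is entered only from its opener, the spine and its blocks account for all nodes of $X$ and all edges into them.

For the claim about splits, it suffices to show that the only edge leaving $X\ne G$ is $p\to v$, where $v$ closes the block having $X$ as a thread. Let $x\to y$ leave $X$. Apply (N) to a chain from $r$ to $v$ through $x$ and a chain through another thread. It follows that $y$ is comparable with $v$. If $y<v$, then $y$ lies in another thread, and so does $x$, which is impossible. If $y>v$, then $y$ has two comparable parents, which is also impossible. So $y=v$ and $x=p$.

If $X$ has no block, then $p$ is simple and hence observable. Otherwise $X$ contains a smaller thread, and induction supplies an observable task. □

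**Proof of Theorem 1.** Let $X$ be a thread hanging from $r$. We show that the colored order on $X\cap\mathbf T$, together with the color of $r$, determines the subgraph on $X\cup\{r\}$ up to the names of hidden nodes. By Lemma 3, the case $X=G$ is the theorem. We use induction on $|X\cap\mathbf T|$.

The *items* of $X$ are the blocks along its spine and the observable nodes among $v_1,\dots,v_m$. A hidden $v_i$ with $i\ge1$ is not simple, so by Lemma 4 and (A2) it opens a block or closes one, but not both. Thus $X$ is the sequence of its items, with a hidden split inserted just before some blocks and a hidden join just after some.

*Step 1: the items.* Observable tasks in different items are comparable. Within a block, the pairs from different threads are incomparable and connect all its observable tasks. So the items correspond to the components of the incomparability graph on $X\cap\mathbf T$, arranged according to $<$. The color of a block is the only color whose pairs connect its component.

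*Step 2: the threads of a block.* Let the block have opener $s$ and color $\kappa$. Link two of its observable tasks unless they form an incomparable pair of color $\kappa$. No link runs between different threads. We claim that the observable tasks of each thread $Y$ are connected.

This is clear if $Y$ is a single task. If $Y$ has several items, comparable pairs connect it. Otherwise its only item is a block with a hidden closing join. If $s$ opened this inner block, that join would be a hidden partial join for $s$, contrary to (A3). So a hidden child of $s$ opens it. By $(*)$ its color differs from $\kappa$, and the pairs of that color connect $Y$.

The threads thus correspond to the components of the link graph. Each has fewer observable tasks than $X$, and is determined by induction.

*Step 3: the hidden nodes of the spine.* Whether a hidden split is inserted before a block depends on what precedes the block.

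- If it is the first item, then by $(*)$ a split is inserted exactly when its color differs from that of $r$.
- If it follows a task, then by (C2) a split is inserted exactly when its color is AND, a color that no observable opener has.
- If it follows another block, a split is always inserted.

We now know every opener, and its color gives its type.

A block has a hidden closing join unless the next item is a task $t$. In that case, either $t$ closes the block, or the only parent of $t$ is a hidden closing join. If $t$ opens no block, (A3) excludes the second option. If $t$ opens a block, (C3) permits just one option.

This determines the spine. Attaching each thread to its opener, and its last node to the closing join, gives all remaining edges. **Q.E.D.**

## B. AN EXAMPLE

Let $\mathbf T=\{a,b,c,d,p,e\}$, where $a,b<p$, the task $e$ comes after all others, and no other pairs are comparable. Suppose $\{c,d\}$ has color OR and all other incomparable pairs have color AND.

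Step 1 finds a block on $\{a,b,p,c,d\}$ of color AND, followed by the task $e$. Step 2 links $a$ and $b$ to $p$, and $c$ to $d$, giving threads on $\{a,b,p\}$ and $\{c,d\}$. Step 3 inserts a hidden AND-split $h$ and lets $e$ close the block.

In the first thread, the block on $\{a,b\}$ has the color of $h$. So $h$ opens it, and $p$ closes it as a partial join. The second thread is a single block of color OR, which receives a hidden split $h'$ and a hidden join $j$. The resulting graph is

$$h\to\{a,b,h'\},\qquad \{a,b\}\to p,\qquad h'\to\{c,d\}\to j,\qquad \{p,j\}\to e.$$
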